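\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gb}{\gamma_{\mathrm b}}
\newcommand{\gs}{\gamma_{\mathrm s}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Broadcast gossip averaging under arbitrary interference:\\ the exact error exponent in large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

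\begin{document}
\maketitle

\begin{abstract}
Broadcast gossip converges to a random value, which is known to be close to the initial average on large networks if simultaneous updates are few or weakly correlated. We determine how large the error can be when nothing is assumed about their correlation. We consider linear algorithms on $N$ nodes whose stochastic update matrices are i.i.d.\ in time, have an irreducible doubly stochastic mean, have diagonal entries at least $1-q$, and have column sums at most $1+q(K-1)$. For broadcast gossip, the last condition holds if each message reaches at most $K-1$ receivers. For i.i.d.\ initial values of unit variance, we prove that the mean square error is at most $N^{-\gamma}$, where $\gamma=\gamma(q,K)\in(0,1)$ is the root of an explicit equation. A second equation gives the exponent when the mean is symmetric. For fixed $q$ and integer $K\ge2$, neither exponent can be increased, even for networks of bounded degree. More generally, if each node is positively correlated with at most $M$ nodes, the worst-case error is $M^{1-\gamma}/N$ for large $M$, up to powers of $\log M$. For fixed $q$, the error always vanishes when $K=N^{o(1)}$, and for every $\varepsilon>0$ it may fail to vanish when $K\le N^{\varepsilon}$.
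\end{abstract}

\section{Introduction}
A wireless node can send its state to all its neighbors with a single transmission, and broadcast gossip uses this to compute averages without acknowledgments. Every node that receives a message moves its state by a fraction $q$ towards the received value. Since the sender does not compensate for these moves, the nodes agree on a random value instead of the initial average. Frasca and Fagnani~\cite{FF} asked whether this error disappears on large networks, and whether interference changes the answer. They proved that it disappears on Abelian Cayley graphs with a fixed generating set, with or without collisions, and that it persists on complete graphs. They conjectured that on realistic networks too the error is decided by the topology, and is barely affected by interference.

Their collision model is local, because nodes wake up independently. Later results remove the symmetry of the graph, but retain an assumption of the same kind: either few nodes update together, or the correlations among updates are limited~\cite{FH,FHecc}. Yet a jammer, a common fading process or a shared transmission schedule can affect all the links at once. It is then not clear whether the error vanishes at all, even if degrees are bounded.

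The first contribution of this paper is a guarantee that needs no assumption on the dependence among simultaneous receptions. Suppose that the updates are i.i.d.\ in time, that the network is strongly connected, that the average is preserved in expectation, and that each message reaches at most $K-1$ receivers. For i.i.d.\ initial values of unit variance, we prove that the mean square error is at most $N^{-\gamma}$, with an explicit $\gamma>0$ depending only on $q$ and $K$ (Theorem~\ref{th:main}). If each link succeeds with the same probability in both directions, $\gamma$ can be taken as the solution of
\begin{equation}\label{eq:sinh}
\frac{\sinh\big(\frac{1-\gamma}{4}\log K\big)}{\sinh\big(\frac{1+3\gamma}{4}\log K\big)}=\frac{q}{2-q}.
\end{equation}
The right-hand side is the limiting error of broadcast gossip on complete graphs. Without the symmetry of the links, another equation takes the place of~\eqref{eq:sinh}. The proof rests on a hypercontractive inequality for random stochastic matrices. This inequality also covers algorithms that do not preserve the expected average (Corollary~\ref{cor:democracy}).

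The second contribution is to show that these exponents are exact, and to measure the cost of any intermediate amount of correlation. If each node is positively correlated with at most $M$ nodes, then for fixed $q$ and integer $K\ge2$ the largest possible error in either class of algorithms is
\[
\frac{M^{1-\gamma}}{N}\,(\log M)^{O(1)},
\]
uniformly in $N\ge M$ for large $M$ (Theorems~\ref{th:limited} and~\ref{th:lower}). For $M=N$, the exponent is approached by networks of bounded degree (Theorem~\ref{th:bounded}). Thus the picture conjectured in~\cite{FF} is right about whether the error vanishes when degrees are bounded, but interference can change its order of magnitude. When the audience of a message grows, interference can also destroy unbiasedness, and the threshold for this is $K=N^{o(1)}$ (Corollary~\ref{cor:thresholds}).

\subsection*{Related works}
Broadcast gossip was analyzed in~\cite{AYSS,FZ}, and its version with collisions was introduced in~\cite{FF}. The variance of the consensus value can be expressed through an eigenvector of the second moment of the update matrix~\cite{FZ,TJ}, but this vector is rarely available. The closest results to ours are those of Frasca and Hendrickx. In~\cite{FH} they bound the error, for every initial condition and every topology, by a quantity of order $1/N$ when the updates are uncorrelated, and by one proportional to the number of simultaneous updates divided by $N$ otherwise. In~\cite{FHecc} they extend the $1/N$ bound to correlations produced by packet losses and interference. The paper~\cite{FH} closes by proposing to quantify the role of correlations. Theorems~\ref{th:limited} and~\ref{th:lower} do so for the error criterion of~\cite{FF}. The proof of Theorem~\ref{th:limited} borrows from~\cite{FH} the idea of charging the variance of the average to the decrease of a Lyapunov function. Quadratic Lyapunov functions for random stochastic matrices are also used in~\cite{TN}; ours is not quadratic.

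For a fixed matrix, the vanishing of the largest entry of the invariant vector is known as wisdom~\cite{GJ} or democracy~\cite{FD}. Elboim, Peres and Peretz~\cite{EPP} bound the variance of the consensus value when nodes have independent clocks. Their work uses, as ours does, the standard representation of second moments by two walkers in a common environment.

Hypercontractive inequalities go back to Bonami and Beckner~\cite{Bon,Bec}, among others. Bogdanov and Mossel~\cite{BM} used them to bound the probability that two parties extract the same string from correlated random bits. Our passage from hypercontractivity to Theorem~\ref{th:main} is the same as theirs, with the two walkers as the parties. The inequality itself, Proposition~\ref{prop:hyper}, is proved here from scratch. The lower bounds use Cram\'er's classical change of measure and a shift register construction in the style of de Bruijn graphs.

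\subsection*{Paper structure}
Section~\ref{sec:model} defines the algorithms and their parameters. Section~\ref{sec:tools} introduces the exponents and proves the hypercontractive inequality. Upper bounds on the error are the subject of Section~\ref{sec:upper}, and matching lower bounds that of Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists some open questions.

\subsection*{Notations and preliminaries}
The set of nodes is $\V$, with $|\V|=N\ge2$. We write $\1$ for the all-ones vector, $e_u$ for the basis vectors of $\R^\V$, $A^*$ for the transpose of $A$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are entrywise. A stochastic matrix has nonnegative entries and rows that sum to one. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the parameters $q$ and $K$, and may change from line to line.

\section{Broadcast gossip with arbitrary interference}\label{sec:model}
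Fix $q\in(0,1)$. At each time $t$, every node $u$ either receives one message or receives none. We let $\sigma_t(u)$ be the sender in the first case, and say that $u$ \emph{listens to} $\sigma_t(u)$. In the second case we put $\sigma_t(u)=u$. The update is
\begin{equation}\label{eq:gossip}
x_u(t+1)=(1-q)x_u(t)+q\,x_{\sigma_t(u)}(t).
\end{equation}
If the random maps $\sigma_t$ are i.i.d., we call~\eqref{eq:gossip} a \emph{gossip algorithm}. The law of $\sigma_t$ is arbitrary, and describes both the access protocol and the channel. In the Broadcast Gossip Algorithm (BGA), the out-neighbors of one random node listen to it. In the Collision Broadcast Gossip Algorithm (CBGA) of~\cite{FF}, nodes become active independently, and a node receives a message when it is inactive and has exactly one active in-neighbor.

Our upper bounds hold in the following wider setting, which allows several receptions per node and random weights.

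\begin{definition}
An \emph{algorithm} is a recursion
\[
x(t+1)=P(t)x(t),\qquad P(t)=(1-q)I+qQ(t),
\]
where the $Q(t)$ are i.i.d.\ stochastic matrices whose mean $\bar Q$ is irreducible. Let $\pi$ be the invariant probability vector of $\bar Q$. The algorithm is \emph{balanced} if $\bar Q$ is doubly stochastic, \emph{symmetric} if $\bar Q=\bar Q^*$, and \emph{reversible} if $\pi_u\bar Q_{uv}=\pi_v\bar Q_{vu}$ for all $u,v$.
\end{definition}

Gossip algorithms correspond to matrices $Q(t)$ with entries in $\{0,1\}$, and are always assumed to have an irreducible mean. Balanced algorithms are those that preserve the average in expectation. Symmetric algorithms are both balanced and reversible. We write $P$, $Q$, $\sigma$ for generic copies of $P(t)$, $Q(t)$, $\sigma_t$. Two parameters will describe an algorithm besides $q$.

\begin{definition}
An algorithm has \emph{load at most $K$}, where $K>1$, if $\pi^*Q\le K\pi^*$ almost surely. We write $u\sim w$ if $u=w$, or if $\Cov(Q_{uv},Q_{wz})>0$ for some $v\ne u$ and $z\ne w$. The \emph{correlation degree} is $\max_u|\{w: w\sim u\}|$.
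\end{definition}

For a balanced algorithm, the load condition says that the column sums of $Q$ are at most $K$. For a balanced gossip algorithm it reads $|\sigma^{-1}(v)|\le K$, and so it holds if each message has at most $K-1$ receivers. In particular, it holds on every graph with out-degrees at most $K-1$, whatever the interference. The correlation degree is at most $N$, so bounding it by $N$ is no assumption.

\section{Mathematical models and techniques}\label{sec:tools}

\subsection{Mean square analysis}\label{sec:MSA}
A sequence of i.i.d.\ stochastic matrices with almost surely positive diagonal and irreducible mean achieves consensus almost surely~\cite{FZ}. Hence there is a random probability vector $\rho$ such that
\[
P(t-1)\cdots P(0)\to\1\rho^*,\qquad \Exp[\rho]=\pi .
\]
The mean square distance between the consensus value $\rho^*x(0)$ and the initial average is $x(0)^*Bx(0)$, where $B=\Exp[(\rho-\1/N)(\rho-\1/N)^*]$. As in~\cite{FF}, we measure the error by
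\begin{equation}\label{eq:trB}
\trace B=\Exp\|\rho\|^2-\frac1N ,
\end{equation}
and call a sequence of algorithms \emph{asymptotically unbiased} if $\trace B\to0$ as $N\to\infty$. This is the mean square error for i.i.d.\ initial values of unit variance that are independent of the updates. Up to the factor $N/(N-1)$, it is also the error for any fixed values of unit empirical variance, placed at the nodes in uniformly random order.

For a gossip algorithm, consider two walkers $X$ and $Y$ on $\V$. At each step a common map $\sigma$ is drawn. Each walker independently \emph{accepts} it with probability $q$, in which case it moves from its position $u$ to $\sigma(u)$. The pair $(X,Y)$ is a Markov chain with transition matrix $\Exp[P\otimes P]$. The products $P(0)\cdots P(t-1)$ and $P(t-1)\cdots P(0)$ have the same law. Therefore, from every initial state, the law of the pair converges to the stationary law
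\begin{equation}\label{eq:nu}
\nu(u,v)=\Exp[\rho_u\rho_v].
\end{equation}
In particular, $\Exp\|\rho\|^2$ is the stationary probability that $X=Y$.

\subsection{Two exponents}
For $\gamma\in[0,1]$ and $z>0$, put
\[
\theta=\frac{1+\gamma}{2},\qquad f(z)=(1-q+qz^\theta)^2,\qquad F(z)=(1-q+qz^\theta)^{1/\theta},
\]
so that $f=F^{1+\gamma}$. For $K>1$ define
\begin{align}
\Psi_{\mathrm b}(\gamma)&=f(K)-1-(1+\gamma)q(K-1),\label{eq:Psib}\\
\Psi_{\mathrm s}(\gamma)&=f(K)-1+K\big(f(1/K)-1\big).\label{eq:Psis}
\end{align}
Both functions are convex in $\gamma$, and
\begin{equation}\label{eq:ends}
\begin{aligned}
\Psi_{\mathrm b}(0)&=-q(1-q)(\sqrt K-1)^2, &\Psi_{\mathrm s}(0)&=2\Psi_{\mathrm b}(0),\\
\Psi_{\mathrm b}(1)&=q^2(K-1)^2, &\Psi_{\mathrm s}(1)&=(1+1/K)\Psi_{\mathrm b}(1).
\end{aligned}
\end{equation}
So each has exactly one zero in $(0,1)$, and has a positive derivative there. We denote the zeros by $\gb=\gb(q,K)$ and $\gs=\gs(q,K)$. For instance, $\gb\approx0.30$ and $\gs\approx0.33$ when $q=1/2$ and $K=2$.

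\begin{lemma}\label{lemma:majorant}
Let either $\gamma=\gb$ and $\psi(z)=(1+\gamma)q(z-1)$, or $\gamma=\gs$ and
\[
\psi(z)=\begin{cases} f(z)-1,& 0<z\le1,\\ z\,(1-f(1/z)),& z\ge1.\end{cases}
\]
Then $\gamma<\frac{1-q}{1+q}$, the inequality $f\le1+\psi$ holds on $(0,K]$, and $\psi\circ F^{-1}$ is convex. Moreover, $F$ is increasing and concave, and $\gs$ solves~\eqref{eq:sinh}.
\end{lemma}
\begin{proof}
The derivative $F'(z)=q\,(q+(1-q)z^{-\theta})^{(1-\theta)/\theta}$ is positive and decreasing, which gives the claims on $F$. The function $\psi\circ F^{-1}$ is convex as soon as $\psi'/F'$ is nondecreasing. Also,
\[
f''(z)=(1+\gamma)q\,z^{\theta-2}\big[q\gamma z^\theta-(1-q)(1-\theta)\big].
\]
Hence $f$ is strictly concave up to a point $z_0$ and strictly convex beyond it, and $z_0>1$ if and only if $\gamma<\frac{1-q}{1+q}$.

Let $\gamma=\gb$ and $h=f-1-\psi$. Then $h(1)=h'(1)=h(K)=0$. This excludes strict convexity of $h$ on $[1,K]$, so $z_0>1$. By concavity, $h\le0$ on $(0,z_0]$. If $z_0<K$, convexity gives $h\le\max\{h(z_0),h(K)\}=0$ on $[z_0,K]$. Finally, $\psi'/F'$ increases because $\psi'$ is a positive constant.

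Let now $\gamma=\gs$. Expanding the squares, we get
\begin{align*}
f(z)-1+z\big(f(1/z)-1\big)
&=2q(1-q)(z^\theta-1)(1-z^{1-\theta})+q^2(z^{2\theta}-1)(1-z^{1-2\theta})\\
&=q(z^\theta-1)\big[q(z^\theta-z^{1-2\theta})-(2-q)(z^{1-\theta}-1)\big].
\end{align*}
With $\tau=\log z$, the last bracket equals
\[
2z^{(1-\theta)/2}\Big[q\sinh\tfrac{(1+3\gamma)\tau}{4}-(2-q)\sinh\tfrac{(1-\gamma)\tau}{4}\Big].
\]
It vanishes at $z=K$, which is~\eqref{eq:sinh}. For $0<a<b$, the ratio $\sinh(a\tau)/\sinh(b\tau)$ is strictly decreasing in $\tau>0$, with limit $a/b$ at zero. Hence the bracket is nonpositive on $[1,K]$, and $f\le1+\psi$ there. On $(0,1]$ equality holds by definition. The same monotonicity gives $\frac{q}{2-q}<\frac{1-\gamma}{1+3\gamma}$, that is, $\gamma<\frac{1-q}{1+q}$. Thus $f$ is concave on $(0,1]$.

The function $\psi$ is continuously differentiable, with $\psi'(1)=f'(1)>0$. On $(0,1]$, the ratio $\psi'/F'=(1+\gamma)F^\gamma$ increases. For $z>1$ we have $\psi''(z)=-z^{-3}f''(1/z)\ge0$, so $\psi'/F'$ increases there too.
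\end{proof}

\begin{lemma}\label{lemma:asympt}
For fixed $q$, as $K\to\infty$,
\[
K^{-\gb}\to q,\qquad K^{-\gs}\to\frac{q}{2-q}.
\]
For all $q$ and $K$, we have $1-\gb\le 4qK/(1-q)$.
\end{lemma}
\begin{proof}
The equation for $\gb$ can be written as
\[
\big((1-q)K^{-1/2}+qK^{\gamma/2}\big)^2=K^{-1}+(1+\gamma)q(1-K^{-1}).
\]
It shows that $K^{\gb}$ is bounded. Hence $\gb\to0$, and then $q^2K^{\gb}\to q$. The left-hand side of~\eqref{eq:sinh} equals
\[
K^{-\gamma}\,\frac{1-K^{-(1-\gamma)/2}}{1-K^{-(1+3\gamma)/2}}\le K^{-\gamma}.
\]
So $K^{\gs}$ is bounded, $\gs\to0$, and the fraction tends to one. Finally, convexity gives $0\le(1-\gb)\Psi_{\mathrm b}(0)+\gb\Psi_{\mathrm b}(1)$. By~\eqref{eq:ends}, this implies $(1-\gb)(1-q)\le q(\sqrt K+1)^2\le4qK$.
\end{proof}

\subsection{A hypercontractive inequality}
By Jensen's inequality, $\sum_u\pi_u|x_u(t)|^r$ is a supermartingale for $r\ge1$. The next result shows that, for $r$ not too close to one, it remains a supermartingale when raised to a power larger than one. The reason is that the sum can fluctuate only if some nodes mix different values, and mixing dissipates it.

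\begin{proposition}[Hypercontractivity]\label{prop:hyper}
Consider an algorithm with load at most $K$. Let $\gamma=\gb$, or let $\gamma=\gs$ if the algorithm is reversible. Let $r\ge2/(1+\gamma)$ and $Z(x)=\sum_u\pi_u|x_u|^r$. Then
\[
\Exp\big[Z(Px)^{1+\gamma}\big]\le Z(x)^{1+\gamma}\qquad\text{for all }x\in\R^\V .
\]
\end{proposition}
\begin{proof}
Since $|Px|\le P|x|$, by continuity and homogeneity we may assume that $x$ has positive entries and $Z(x)=1$. Define
\[
w_{uv}=\pi_ux_u^rQ_{uv},\qquad z_{uv}=(x_v/x_u)^r .
\]
The random weights $w_{uv}$ sum to one, and the load condition gives
\begin{equation}\label{eq:load}
\sum_{u,v}w_{uv}z_{uv}=\sum_v(\pi^*Q)_v\,x_v^r\le K .
\end{equation}
We have $(Px)_u=\sum_vQ_{uv}((1-q)x_u+qx_v)$. Apply Jensen's inequality, and then the monotonicity of power means with $1/r\le\theta$:
\[
Z(Px)\le\sum_{u,v}w_{uv}\big(1-q+qz_{uv}^{1/r}\big)^r\le\sum_{u,v}w_{uv}F(z_{uv}).
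\]
Let $z_*$ be such that the last sum equals $F(z_*)$. Since $F$ is increasing and concave, \eqref{eq:load} implies $z_*\le K$. Using the bound on $f$ and then the convexity of $\psi\circ F^{-1}$ from Lemma~\ref{lemma:majorant}, we obtain
\[
Z(Px)^{1+\gamma}\le f(z_*)\le1+\psi(z_*)\le1+\sum_{u,v}w_{uv}\psi(z_{uv}).
\]
The last sum has expectation $\sum_{u,v}\pi_u\bar Q_{uv}\,x_u^r\psi(z_{uv})$, and it remains to see that this is zero. If $\gamma=\gb$, it equals $(1+\gamma)q\sum_{u,v}\pi_u\bar Q_{uv}(x_v^r-x_u^r)$, which vanishes because $\pi$ is invariant. If $\gamma=\gs$, then $\psi(z)=-z\psi(1/z)$. So $x_u^r\psi(z_{uv})$ is antisymmetric in $(u,v)$, whereas $\pi_u\bar Q_{uv}$ is symmetric.
\end{proof}

\section{Guarantees under arbitrary interference}\label{sec:upper}
We begin with the general bound. We then test it on Hamming graphs, apply it to unbalanced networks, and refine it when correlations are limited.

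\begin{theorem}[Error under arbitrary interference]\label{th:main}
Consider an algorithm with load at most $K$. Let $\gamma=\gb(q,K)$, or let $\gamma=\gs(q,K)$ if the algorithm is reversible. Then
\begin{equation}\label{eq:sandwich}
\sum_u\pi_u^2\le\trace B+\frac1N\le\sum_u\pi_u^{1+\gamma}.
\end{equation}
In particular, $\trace B\le N^{-\gb}-N^{-1}$ for balanced algorithms, and $\trace B\le N^{-\gs}-N^{-1}$ for symmetric ones.
\end{theorem}
\begin{proof}
Take $r=2/(1+\gamma)$, which is larger than one. By Jensen's inequality and Proposition~\ref{prop:hyper},
\[
\Exp\big[(\pi^*x(t))^2\big]\le\Exp\big[Z(x(t))^{1+\gamma}\big]\le Z(x(0))^{1+\gamma}.
\]
Choose $x(0)=e_u$ and let $t\to\infty$. By bounded convergence, $\Exp[\rho_u^2]\le\pi_u^{1+\gamma}$. On the other hand, $\Exp[\rho_u^2]\ge(\Exp\rho_u)^2=\pi_u^2$. Summing over $u$ and using~\eqref{eq:trB} gives the result.
\end{proof}

\subsection{Hamming graphs}
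The next example keeps the reception rule of the CBGA, and changes only the independence of the activations.

\begin{example}[Hamming graph]\label{ex:Hamming}
Let $K\ge2$ be an integer and $\V=\Z_K^k$, with two nodes adjacent if they differ in exactly one coordinate. This is an Abelian Cayley graph. At each time draw a coordinate $i$ and a symbol $b$, uniformly and independently, and activate the nodes with $u_i=b$. Every inactive node has exactly one active neighbor and listens to it. Thus $\sigma$ overwrites the $i$-th coordinate with $b$. The algorithm is symmetric and has load at most $K$.

The matrix $P$ acts on the $i$-th tensor factor of $\R^\V$ as $(1-q)I+q\1e_b^*$. If $b_1,b_2,\dots$ are the successive symbols drawn for coordinate $i$, the product of these matrices converges to $\1(\rho^{(i)})^*$, where
\[
\rho^{(i)}=\sum_{j\ge1}q(1-q)^{j-1}e_{b_j}.
\]
The vectors $\rho^{(i)}$ are independent, and $\rho$ is their tensor product. The squares of the weights $q(1-q)^{j-1}$ sum to $q/(2-q)$, and so
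\begin{equation}\label{eq:Hamming}
N\trace B=\Big(1+(K-1)\frac{q}{2-q}\Big)^k-1 .
\end{equation}
For $k=1$ this is the formula of~\cite{FF} for the BGA on the complete graph.
\end{example}

\begin{corollary}[Sharp thresholds]\label{cor:thresholds}
\leavevmode
\begin{enumerate}
\item Fix $q$. Every sequence of balanced algorithms with load at most $K_N=N^{o(1)}$ is asymptotically unbiased. For every $\varepsilon>0$, some sequence of symmetric gossip algorithms with load at most $N^\varepsilon$ is not.
\item Fix $q$ and an integer $k\ge1$. The supremum of $\trace B$ over symmetric algorithms with $K^k$ nodes and load at most $K$ tends to $\big(\frac{q}{2-q}\big)^k$ as the integer $K$ tends to infinity.
\item Fix an integer $K\ge2$, let $N$ run over the powers of $K$, and let $q=q_N$. The supremum of $N\trace B$ over balanced algorithms with load at most $K$ is bounded if and only if $q_N\log N$ is bounded. It tends to zero if and only if $q_N\log N\to0$.
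\end{enumerate}
\end{corollary}
\begin{proof}
The function $\gb\log K$ is positive and continuous for $K\ge2$, and has a positive limit by Lemma~\ref{lemma:asympt}. Hence $N^{-\gb}\le\exp(-c\log N/\log K)$ with $c$ depending only on $q$, which gives the first half of claim~1. For fixed $k$, the error in~\eqref{eq:Hamming} tends to $(\frac q{2-q})^k$ as $K\to\infty$. This proves the second half of claim~1 and the lower bound in claim~2. The upper bound in claim~2 follows from $N^{-\gs}=(K^{-\gs})^k$ and Lemma~\ref{lemma:asympt}. In claim~3, the supremum is at least $q\log N/(2\log K)$ by~\eqref{eq:Hamming}. It is at most $\exp(4qK\log N/(1-q))-1$ by Theorem~\ref{th:main} and Lemma~\ref{lemma:asympt}.
\end{proof}

Claim~3 matters for design. For i.i.d.\ data, the exact average has variance of order $1/N$. To keep the error at this level against every interference pattern with a given load, a mixing parameter of order at most $1/\log N$ is necessary and sufficient.

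\begin{remark}[Worst-case initial values]\label{rem:worst}
In Example~\ref{ex:Hamming}, let $x(0)$ depend only on the first coordinate. The mean square error is then $q/(2-q)$ times the empirical variance of $x(0)$, for every $k$. So under arbitrary interference the error need not vanish uniformly over initial conditions, as it does under the assumptions of~\cite{FH}. The averaging over initial conditions in $\trace B$ is essential.
\end{remark}

\subsection{Unbalanced networks}
Irregular graphs and non-uniform broadcasting probabilities, proposed for study in~\cite{FF}, generally lead to a non-uniform $\pi$. For a gossip algorithm, let $s_{uv}=\Pr[\sigma(u)=v]$ for $u\ne v$, and let
\[
\Delta=\frac{\max_u\sum_{v\ne u}s_{uv}}{\min\{s_{uv}:u\ne v,\ s_{uv}>0\}} .
\]

\begin{corollary}[Characterization of unbiasedness]\label{cor:democracy}
Every gossip algorithm satisfies
\[
\big(\max_u\pi_u\big)^2\le\trace B+\frac1N\le\big(\max_u\pi_u\big)^{\gb(q,1+\Delta)}.
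\]
For fixed $q$, a sequence of gossip algorithms with bounded $\Delta$ is asymptotically unbiased if and only if $\max_u\pi_u\to0$.
\end{corollary}
\begin{proof}
The invariance of $\pi$ reads $\sum_{u\ne v}\pi_us_{uv}=\pi_v\sum_{z\ne v}s_{vz}$. Hence the nodes $u\neq v$ with $s_{uv}>0$ have total weight at most $\Delta\pi_v$. So the load is at most $1+\Delta$, and~\eqref{eq:sandwich} applies.
\end{proof}

The quantity $\Delta$ is bounded whenever the success probabilities of the links are bounded away from zero. This covers the CBGA on strongly connected directed graphs of bounded in-degree, with node-dependent activation probabilities bounded away from zero and one. In all these cases the mean matrix alone decides unbiasedness, through the criterion known for deterministic averaging~\cite{GJ,FD}.

\subsection{Limited correlations}

\begin{theorem}[Error under limited correlations]\label{th:limited}
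Consider a balanced algorithm with load at most $K$ and correlation degree at most $M$. Let $\gamma=\gb$, or let $\gamma=\gs$ if the algorithm is symmetric. Then
\[
\trace B\le\frac{8eK}{q(1-q)^2}\,\frac{M^{1-\gamma}\,(1+\log M)}{N}.
\]
\end{theorem}
\begin{proof}
Put
\[
\lambda=\frac1{1+\log M},\qquad g=(1-\lambda)\gamma,\qquad r=\frac2{1+g}.
\]
Then $2-r=rg$, and $1+q<r\le2$ by Lemma~\ref{lemma:majorant}. Since $\pi$ is uniform, Proposition~\ref{prop:hyper} also holds for the unnormalized sum $Z(x)=\sum_ux_u^r$, which we use here. Fix a nonzero $x\ge0$, and let
\[
y=Px,\qquad D_u=\sum_vP_{uv}x_v^r-y_u^r\ge0,\qquad D=\sum_uD_u .
\]
The algorithm is balanced, so $\Exp D=Z(x)-\Exp Z(y)$.

\smallskip\noindent\emph{Step 1: dissipation.}
Let $\zeta=Z(y)/Z(x)$. The weighted arithmetic-geometric mean inequality gives $\zeta^{1+g}\le\lambda\zeta+(1-\lambda)\zeta^{1+\gamma}$. Since $\Exp[\zeta^{1+\gamma}]\le1$ by Proposition~\ref{prop:hyper},
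\begin{equation}\label{eq:dissipation}
Z(x)^{1+g}-\Exp\big[Z(y)^{1+g}\big]\ge\lambda\,Z(x)^g\,\Exp D .
\end{equation}

\smallskip\noindent\emph{Step 2: the update of one node.}
Let $G_u^\pm=\sum_{v\ne u}P_{uv}(x_v-x_u)_\pm$, where $(\cdot)_\pm$ are the positive and negative parts, and let $G_u=G_u^++G_u^-$. By Taylor's formula, for $a,b\ge0$,
\[
(a-b)^2\le\frac{2}{r(r-1)}\,(a+b)^{2-r}\big[a^r-b^r-rb^{r-1}(a-b)\big].
\]
Take $a=x_v$ and $b=y_u$. The average of the bracket with weights $P_{uv}$ is $D_u$. The Cauchy--Schwarz inequality and the concavity of $s\mapsto s^{2-r}$ then give
\[
\Big(\sum_vP_{uv}|x_v-y_u|\Big)^2\le\frac{2}{r(r-1)}(2y_u)^{2-r}D_u\le\frac4q\,y_u^{rg}D_u .
\]
Because $P_{uu}\ge1-q$, we also have
\[
G_u\le\sum_{v\ne u}P_{uv}|x_v-y_u|+|x_u-y_u|\le\frac1{1-q}\sum_vP_{uv}|x_v-y_u| .
\]
Hence $G_u^2\le A\,y_u^{rg}D_u$ with $A=4/(q(1-q)^2)$, and consequently
\begin{equation}\label{eq:product}
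G_uG_w\le\frac A2\big(D_uy_w^{rg}+D_wy_u^{rg}\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the update of the sum.}
The increment $\1^*(y-x)=\sum_u(G_u^+-G_u^-)$ has mean zero. If $u\not\sim w$, both $\Cov(G_u^+,G_w^+)$ and $\Cov(G_u^-,G_w^-)$ are nonpositive. Summing over ordered pairs and using~\eqref{eq:product}, we get
\begin{align*}
\Exp\big[(\1^*(y-x))^2\big]&\le2\Var\Big(\sum_uG_u^+\Big)+2\Var\Big(\sum_uG_u^-\Big)\\
&\le2\sum_{u\sim w}\Exp[G_uG_w]\le2A\,\Exp\Big[\sum_uD_u\sum_{w:\,w\sim u}y_w^{rg}\Big].
\end{align*}
By H\"older's inequality, the inner sum is at most $M^{1-g}Z(y)^g$. The column sums of $P$ are at most $K$, so $Z(y)^g\le K\,Z(x)^g$. Together with~\eqref{eq:dissipation}, this yields
\begin{equation}\label{eq:charge}
\Exp\big[(\1^*(y-x))^2\big]\le\frac{2AK\,M^{1-g}}{\lambda}\Big(Z(x)^{1+g}-\Exp\big[Z(y)^{1+g}\big]\Big).
\end{equation}

\smallskip\noindent\emph{Step 4: summation over time.}
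Let $x(0)=e_u$. Then $\1^*x(t)$ is a bounded martingale that starts at one and converges to $N\rho_u$. Its increments are orthogonal, and the right-hand sides of~\eqref{eq:charge} telescope. Therefore
\[
\Exp\big[(N\rho_u-1)^2\big]\le\frac{2AK\,M^{1-g}}{\lambda}\le2eAK\,M^{1-\gamma}(1+\log M),
\]
where we used $M^{\lambda\gamma}\le e$. Divide by $N^2$ and sum over $u$.
\end{proof}

\section{Worst-case interference}\label{sec:lower}
In this section $q$ and the integer $K\ge2$ are fixed. We treat two cases together. In the \emph{balanced case} we set $(\gamma,\Psi)=(\gb,\Psi_{\mathrm b})$ and construct balanced algorithms. In the \emph{symmetric case} we set $(\gamma,\Psi)=(\gs,\Psi_{\mathrm s})$ and construct symmetric ones.

\subsection{Trees}
The core of the construction is a $K$-ary tree in which, from time to time, all nodes listen to their parents at once. Such events occasionally concentrate $\rho$ near the root. The nodes outside the core are attached near the root, and each of them inherits a large second moment.

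\begin{theorem}[Optimality of the exponents]\label{th:lower}
In each case there is a constant $C$ with the following property. For all integers $M,N$ with $C\le M\le N$, some gossip algorithm on $N$ nodes, balanced or symmetric according to the case, has load at most $K$, has correlation degree at most $M$, and satisfies
\[
\trace B\ge\frac{M^{1-\gamma}}{N(\log M)^{C}} .
\]
\end{theorem}
\begin{proof}
Let $n$ be the largest power of $K$ not exceeding $M/2$. Let $U=\{1,\dots,n\}$, and let $W$ be the set of the other nodes, so that $|W|\ge N/2$. Put
\[
\kappa=\Psi'(\gamma)>0,\qquad T=\frac{\log n}{\kappa},\qquad L=\lceil T^{2+4/\delta}\rceil,\qquad\eta=\frac1{TL|W|}.
\]
The constant $\delta>0$ is chosen in Step~2 and does not depend on $n$ or $N$. We take $M$ large throughout; in particular, $L\le n$.

\smallskip\noindent\emph{Step 1: the algorithm.}
We list some events together with their rates. At each step, the algorithm performs one event, drawn with probability proportional to its rate. Nodes that are not mentioned stay idle, and so does a node that listens to itself.
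\begin{itemize}
\item[(a)] With rate $1$, every $u\in U$ listens to $\lceil u/K\rceil$.
\item[(s)] In the symmetric case only: for each $i\in\{0,\dots,K-1\}$, with rate $1$, every $u\le n/K$ listens to $Ku-i$.
\item[(b)] In the balanced case only: for each $u<n$, with rate $(K-1)u$, node $u$ listens to $u+1$. For each $v$ with $n/K<v<n$, with rate $K$, node $n$ listens to $v$.
\item[(c)] For each $u\le L$ and $w\in W$, with rate $\eta$, node $u$ listens to $w$. As a separate event with rate $\eta$, node $w$ listens to $u$.
\end{itemize}
Preimages under $\sigma$ have size at most $K$ in event~(a), and at most $2$ in the others. Two distinct nodes update together only if both are in $U$, so the correlation degree is at most $n$.

Events (a), (s) and (c) give a symmetric mean. Events (a) and (b) give a balanced one. Indeed, a node $v$ with $1<v<n$ listens at total rate $1+(K-1)v$ and is listened to at total rate $(K-1)(v-1)+K$. For $v=1$ both rates are $K-1$, and for $v=n$ both are $(K-1)(n-1)$. Finally, every node is joined to node $1$ by a chain of listening relations, so the doubly stochastic matrix $\bar Q$ is irreducible.

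Let the events occur at the times of independent Poisson processes with the stated rates. This does not change the stationary law~\eqref{eq:nu} of the walkers. We start $(X_t,Y_t)$ from that law and follow it on $[0,T]$.

\smallskip\noindent\emph{Step 2: a change of measure.}
The occurrences of~(a) that are accepted by $X$ only, by $Y$ only, and by both form independent Poisson processes with rates $q(1-q)$, $q(1-q)$ and $q^2$. In the symmetric case, the events~(s) give three more such processes, with rates $K$ times as large. Let $\mathcal G$ be the $\sigma$-field generated by these three or six processes on $[0,T]$. Let $J_t^{\mathrm a}$ and $J_t^{\mathrm s}$ count the events of types (a) and (s) accepted by $X$ up to time $t$, and define
\[
S_t=\begin{cases}(J_t^{\mathrm a}-J_t^{\mathrm s})\log K&\text{in the symmetric case,}\\ J_t^{\mathrm a}\log K-q(K-1)t&\text{in the balanced case.}\end{cases}
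\]
Define $S_t'$ from $Y$ in the same way. The formula for Poisson exponential moments, compared with~\eqref{eq:Psib} and~\eqref{eq:Psis}, gives
\[
\Exp\exp\Big(\frac{1+\beta}2\,(S_t+S_t')\Big)=e^{t\Psi(\beta)},\qquad\beta\in[0,1].
\]
Since $\Psi(\gamma)=0$, the density $e^{\theta(S_T+S_T')}$ with $\theta=(1+\gamma)/2$ defines a probability $\hat\Pr$ on $\mathcal G$. Under $\hat\Pr$ the counting processes are still independent Poisson processes, with positive rates that depend only on $q$ and $K$ and are symmetric in $X$ and $Y$. Differentiating in $\beta$ shows that $\hat\Exp S_t=\kappa t$. As $\kappa>0$, we can fix $\delta>0$ such that $\hat\Exp e^{-\delta S_1}\le1$.

Let $E_1$ be the event that each counting process, at time $T$, equals the integer part of its mean under $\hat\Pr$. By Stirling's formula, $\hat\Pr[E_1]\ge cT^{-3}$. On $E_1$,
\begin{equation}\label{eq:E1}
S_T=S_T',\qquad|S_T-\log n|\le4\log K,\qquad J_T^{\mathrm a}\le CT .
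\end{equation}
Let $E_2$ be the event that $S_T-S_t$ and $S_T'-S_t'$ are at least $-(4/\delta)\log T$ for all $t\le T$. The time-reversed increments of $S$ have the same law as those of $S$, and $e^{-\delta S_t}$ is a positive supermartingale under $\hat\Pr$. The maximal inequality therefore gives $\hat\Pr[E_2^c]\le2T^{-4}$. Undoing the change of measure with~\eqref{eq:E1}, we obtain
\begin{equation}\label{eq:cost}
\Pr[E_1\cap E_2]\ge c\,n^{-1-\gamma}\,T^{-3}.
\end{equation}

\smallskip\noindent\emph{Step 3: both walkers approach the root.}
Let $H$ be the event that $X_0,Y_0\in U$ and that no node of $U$ listens to a node of $W$ during $[0,T]$. It is independent of $\mathcal G$. The excluded events have total rate $1/T$, and $\nu(U\times U)=\Exp[(\sum_{u\in U}\rho_u)^2]\ge(n/N)^2$. Hence $\Pr[H]\ge e^{-1}(n/N)^2$.

On $H$ both walkers stay in $U$. An accepted event~(a) takes $X$ to at most $X/K+1$, and an accepted event~(s) takes it to at most $KX$. The events~(b) are independent of $\mathcal G$ and $H$. They increase $X$ by one at rate at most $q(K-1)X$, and otherwise do not increase it. So they make the conditional mean of $X$ grow at exponential rate at most $q(K-1)$. In both cases it follows that
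\[
\Exp[X_T\mid\mathcal G,H]\le ne^{-S_T}+\sum_\tau e^{-(S_T-S_\tau)},
\]
where $\tau$ ranges over the times in $[0,T]$ at which $X$ accepts~(a). On $E_1\cap E_2$, the right-hand side is at most $K^4+CT^{1+4/\delta}\le L/4$. The same bound holds for $Y$. By Markov's inequality and a union bound, both $X_T$ and $Y_T$ are then at most $L$ with conditional probability at least $1/2$. By stationarity and~\eqref{eq:cost},
\begin{equation}\label{eq:root}
\Exp\Big[\Big(\sum_{u\le L}\rho_u\Big)^2\Big]\ge\frac12\,\Pr[H]\,\Pr[E_1\cap E_2]\ge\frac{c\,n^{1-\gamma}}{N^2T^3}.
\end{equation}

\smallskip\noindent\emph{Step 4: the nodes outside the core.}
Let $w\in W$. The pair of walkers leaves $(w,w)$ at rate $L\eta q(2-q)$. It jumps from $(u,u)$ to $(w,w)$ at rate $\eta q^2$ for each $u\le L$. The balance equation at $(w,w)$ and the Cauchy--Schwarz inequality give
\[
\Exp[\rho_w^2]\ge\frac{q}{2L}\sum_{u\le L}\Exp[\rho_u^2]\ge\frac{q}{2L^2}\,\Exp\Big[\Big(\sum_{u\le L}\rho_u\Big)^2\Big].
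\]
Summing over $W$ and using~\eqref{eq:root}, we find $\Exp\|\rho\|^2\ge c\,n^{1-\gamma}/(NL^2T^3)$. Here $n>M/(2K)$, and $L^2T^3$ is at most a fixed power of $\log M$. Since $\gamma<1$, this lower bound exceeds $2/N$ for large $M$, and the theorem follows from~\eqref{eq:trB}.
\end{proof}

\subsection{Networks of bounded degree}
The networks above have nodes of large degree and links that are rarely used. Neither feature is responsible for the exponent.

\begin{theorem}[Optimality with bounded degree]\label{th:bounded}
In each case, and for every $\varepsilon>0$, there is a sequence of gossip algorithms with $N\to\infty$ and load at most $K$, balanced or symmetric according to the case, such that
\[
\trace B\ge N^{-\gamma-\varepsilon}-N^{-1}.
\]
Their graphs have bounded degree, and the success probabilities of their links are bounded away from zero, with bounds that depend only on $q$, $K$ and $\varepsilon$.
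\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:lower} with $M=N=n$ and $n$ large. We obtain a base algorithm on a set $U$ of $n$ nodes, such that $b=\Exp\|\rho\|^2$ satisfies $q^2b/4\ge n^{-\gamma-\varepsilon}$. Let $a(j)$ be the probability that its two walkers coincide after $j$ steps, minimized over their initial positions. By Section~\ref{sec:MSA}, $a(j)\to b$. So we can fix $\alpha\in(0,1)$ such that
\[
\sum_{j\ge0}\alpha(1-\alpha)^ja(j)\ge b/2 .
\]

For $k\ge3$, define a gossip algorithm on $U^k$ as follows. With probability $1-\alpha$, the map $\sigma$ applies a random map of the base algorithm to the first coordinate. With probability $\alpha/2$ each, it rotates the coordinates cyclically by one place to the left or to the right. The load is at most $K$. The mean is irreducible, and it is doubly stochastic or symmetric if that of the base algorithm is. Degrees are at most $n+1$, and link probabilities are bounded below independently of $k$.

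Observe the two walkers at a time $t$. The last $k$ rotations before $t$ are each followed by a run of base steps, possibly empty. As $t\to\infty$, the lengths of these runs converge in law to independent variables that equal $j$ with probability $\alpha(1-\alpha)^j$. Suppose that the last $k-1$ rotations are all to the left and are accepted by both walkers. Suppose also that the first coordinates of the walkers agree at the end of each of the $k$ runs. Each coordinate is in first position during exactly one run, so the walkers coincide at time $t$. Conditioning on the lengths of the runs and applying the Markov property at the start of each, we obtain for the new algorithm
\[
\Exp\|\rho\|^2\ge(q^2/2)^{k-1}(b/2)^k\ge n^{-k(\gamma+\varepsilon)} .
\]
Since $N=n^k$, the result follows from~\eqref{eq:trB}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For balanced algorithms with updates that are i.i.d.\ in time and with fixed $q$, a bounded load is enough for asymptotic unbiasedness, however the simultaneous updates depend on each other. Correlations affect the order of the error. When the correlation degree is $M$, the worst case is $M^{1-\gamma}/N$ up to logarithmic factors, with the exponents defined by~\eqref{eq:Psib} and~\eqref{eq:Psis}.

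Some questions remain. The algorithms of Section~\ref{sec:lower} let a node transmit and receive in the same step. Under a half-duplex constraint our upper bounds still apply, and so does Example~\ref{ex:Hamming}. Hence Corollary~\ref{cor:thresholds} is unchanged, but we do not know the exact exponent for fixed $K$. The gap between Theorems~\ref{th:limited} and~\ref{th:lower} is a power of $\log M$, which we have not determined. Finally, it would be useful to know the worst-case error on a prescribed topology, such as a two-dimensional grid, where geometry may limit what interference can do.

\begin{thebibliography}{10}

\bibitem{AYSS}
T.~C. Aysal, M.~E. Yildiz, A.~D. Sarwate, and A.~Scaglione.
\newblock Broadcast gossip algorithms for consensus.
\newblock {\em IEEE Transactions on Signal Processing}, 57(7):2748--2761, 2009.

\bibitem{Bec}
W.~Beckner.
\newblock Inequalities in {F}ourier analysis.
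\newblock {\em Annals of Mathematics}, 102:159--182, 1975.

\bibitem{BM}
A.~Bogdanov and E.~Mossel.
\newblock On extracting common random bits from correlated sources.
\newblock {\em IEEE Transactions on Information Theory}, 57(10), 2011. arXiv:1007.2315.

\bibitem{Bon}
A.~Bonami.
\newblock \'Etude des coefficients de {F}ourier des fonctions de $L^p(G)$.
\newblock {\em Annales de l'Institut Fourier}, 20(2):335--402, 1970.

\bibitem{EPP}
D.~Elboim, Y.~Peres, and R.~Peretz.
\newblock The asynchronous {DeGroot} dynamics.
\newblock arXiv:2209.05764, 2022.

\bibitem{FD}
F.~Fagnani and J.-C. Delvenne.
\newblock The robustness of democratic consensus.
\newblock {\em Automatica}, 52, 2015. arXiv:1502.04264.

\bibitem{FZ}
F.~Fagnani and S.~Zampieri.
\newblock Randomized consensus algorithms over large scale networks.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 26(4):634--649, 2008.

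\bibitem{FF}
P.~Frasca and F.~Fagnani.
\newblock Broadcast gossip averaging algorithms: interference and asymptotical error in large networks.
\newblock arXiv:1005.1292, 2010.

\bibitem{FHecc}
P.~Frasca and J.~M. Hendrickx.
\newblock Large network consensus is robust to packet losses and interferences.
\newblock In {\em European Control Conference}, 2013.

\bibitem{FH}
P.~Frasca and J.~M. Hendrickx.
\newblock On the mean square error of randomized averaging algorithms.
\newblock {\em Automatica}, 49(8), 2013. arXiv:1111.4572.

\bibitem{GJ}
B.~Golub and M.~O. Jackson.
\newblock Na\"ive learning in social networks and the wisdom of crowds.
\newblock {\em American Economic Journal: Microeconomics}, 2(1):112--149, 2010.

\bibitem{TJ}
A.~Tahbaz-Salehi and A.~Jadbabaie.
\newblock Consensus over ergodic stationary graph processes.
\newblock {\em IEEE Transactions on Automatic Control}, 55(1):225--230, 2010.

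\bibitem{TN}
B.~Touri and A.~Nedi\'c.
\newblock Product of random stochastic matrices.
\newblock {\em IEEE Transactions on Automatic Control}, 59(2), 2014. arXiv:1110.1751.

\end{thebibliography}

\end{document}
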